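\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\pq}{{\rm pq}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}

\title{Exponential bounds on the average phase of the\\ fermion determinant in staggered lattice QCD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In random matrix models of QCD, a chemical potential $\mu$ can make the average of the fermion determinant exponentially smaller than the average of its modulus. We prove such bounds for lattice gauge theory itself. The setting is gauge group $SU(N)$ with $N\ge3$, the Wilson action, and unrooted staggered quarks of arbitrary real masses, at fixed lattice spacing in $d\ge1$ space dimensions. At fixed nonzero temperature, for every coupling $\beta\ge0$ and every real $\mu\ne0$, the average phase is at most $\exp(-c\mu^2V)$. Here $V$ is the spatial volume, and $c>0$ is independent of $V$ and locally uniform in $\mu$. At zero temperature, for every $\beta>0$ and every $\mu$ outside a countable set, the average phase is exponentially small in the space-time volume whenever the baryon number per site tends to a value that is not a multiple of $1/2$. In both cases the pressure is strictly smaller than the phase-quenched pressure.
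\end{abstract}

\section{Introduction}

At real chemical potential the fermion determinant of QCD is complex. The cost of handling its phase by reweighting is set by the ratio $Z/Z_\pq$, where the phase-quenched partition function $Z_\pq$ contains only the modulus of the determinant. This ratio is generally taken to vanish exponentially with the volume, on the grounds that the two free energies are extensive and different (see \cite{AS} for a recent review). That they are different is an assumption. It is false for two colors and two degenerate flavors, and it is expected to be false at zero temperature when $\mu$ is below half the pion mass.

Most of what is known comes from models. Halasz, Jackson and Verbaarschot \cite{HJV} studied the one-dimensional $U(1)$ model of Gibbs \cite{Gibbs1} and the random matrix model of Stephanov \cite{Steph}. In the broken phase of the latter, with $n\times n$ matrices, they found that the average determinant carries a factor $\exp(-n\mu^2)$. They attributed to this factor both the divergence of the valence quark resolvent and the slow convergence of their simulations, and they suggested that some of their findings might carry over to QCD. The average phase has since been calculated in the microscopic domain of chiral perturbation theory \cite{SV}, in the random matrix model \cite{HS}, and in one-dimensional QCD, where the $SU(N)$ theory has no severe sign problem \cite{RV}.

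For QCD itself, Cohen observed that $Z\le Z_\pq$ bounds the pressure of baryonic matter by that of isospin matter \cite{Cohen}. This inequality is now used to constrain the equation of state \cite{FR,MG}. Moore and Gorda showed that in perturbation theory the two pressures first differ at order $\alpha_s^3$ \cite{MG}. The hardness theorem of \cite{TW} concerns other systems and does not decide the question. We know of no nonperturbative proof that the inequality is strict. In this paper we give one at fixed lattice spacing.

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ with $d\ge1$ and $V=L^d$, and take $N_t$ time slices. Both $L\ge4$ and $N_t\ge2$ are even. The links take values in $G=SU(N)$, and $dU$ is the normalized Haar measure. The gauge field weight is
\begin{equation}
w=\prod_{\rm plaquettes}k(U_p),\qquad k(U)=\frac{e^{\beta\,{\rm Re}\Tr U}}{\int e^{\beta\,{\rm Re}\Tr U'}dU'} .
\end{equation}
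The staggered Dirac operator, antiperiodic in time, is \cite{HK}
\begin{align}
(D\psi)(t,x)={}&\eta_0(x)\big[e^{\mu}U_0(t,x)\psi(t+1,x)-e^{-\mu}U_0(t-1,x)^\dagger\psi(t-1,x)\big]\nonumber\\
&+\sum_{j=1}^d\eta_j(x)\big[U_j(t,x)\psi(t,x+\hat\jmath)-U_j(t,x-\hat\jmath)^\dagger\psi(t,x-\hat\jmath)\big],
\end{align}
with $\eta_j=(-1)^{x_1+\dots+x_{j-1}}$ and $\eta_0=(-1)^{x_1+\dots+x_d}$. For $N_f\ge1$ staggered fields with real masses $m_f$ and a common real $\mu$, we put
\begin{equation}
P=\prod_{f=1}^{N_f}\det(m_f+D),\qquad Z=\int Pw\,dU,\qquad Z_\pq=\int|P|\,w\,dU .
\end{equation}
We will see that $Z>0$. The average phase is $Z/Z_\pq$. The pressure and the baryon number per site are
\begin{equation}
p(\mu)=\frac{\log Z}{VN_t},\qquad n_B=\frac1N\,\partial_\mu p .
\end{equation}

\begin{theorem}[Nonzero temperature]
Let $N\ge3$ and $\beta\ge0$. There is a constant $C$, depending only on $d$, $N$, $N_f$, $\beta$ and the masses, such that for all real $\mu$ and all $L$, $N_t$ as above,
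\begin{equation}\label{thm1}
\frac Z{Z_\pq}\le\exp\Big(-\mu^2\,V\,e^{-C(1+|\mu|)N_t}\Big).
\end{equation}
\end{theorem}

At small $\mu$ this has the form found in \cite{HJV}. The rate tends to zero with the temperature, as it must if the vacuum is free of a sign problem. Cold matter needs a different argument.

\begin{theorem}[Zero temperature]
Let $N\ge3$ and $\beta>0$. There is a countable set ${\cal E}\subset\mathbb R$, depending only on $d$, $N$, $N_f$, $\beta$ and the masses, with the following property. Let $\mu\notin{\cal E}$, and take any sequence of lattices with $L\to\infty$ and $N_t\to\infty$ along which $n_B\to n$. If $2n$ is not an integer, then
\begin{equation}
\limsup\frac1{VN_t}\log\frac Z{Z_\pq}<0 .
\end{equation}
\end{theorem}

The set ${\cal E}$ consists of the kinks of a convex pressure function. The excluded densities include the vacuum and the saturated lattice. A fixed nonzero physical density on a sufficiently fine lattice corresponds to $0<|n|<1/2$.

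Both proofs bound $Z_\pq$ from below by integrating $Pw$ against functions of modulus close to one. For Theorem 1 these functions pick out the leading terms of the determinant of the Gibbs model, which survive when a time line is coupled to the rest of the lattice. For Theorem 2 we show that, in the absence of an exponential sign problem, real gauge field observables have real expectation values. The center of $SU(N)$ then lets us express $e^{2\pi in}$ through such observables. The role of the filling is reminiscent of the Lieb--Schultz--Mattis theorem \cite{LSM}. The idea of obstructing positivity by a nonreal phase has been used before for topological phases of matter \cite{GSR}.

Section 2 introduces the transfer matrix and two comparison lemmas. Section 3 treats a single time line. Theorems 1 and 2 are proved in sections 4 and 5. Consequences are drawn in section 6, and section 7 states what remains open.

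\section{Generalities}

The letter $C$ denotes constants that do not depend on $L$ or $N_t$. Up to the end of section 4 they do not depend on $\mu$ either. Distances are measured in the maximum norm.

\subsection{The transfer matrix}

This construction is standard \cite{Luscher,STW}, and we fix a convenient form of it. Multiplying $m_f+D$ by $\eta_0$ does not change its determinant. The equal-time part then becomes a Hermitean matrix $h$, which we take to be block diagonal in flavor. Its entries are $\pm m_f$ on the diagonal, and $h_{xy}=\pm U_e=h_{yx}^\dagger$ for a spatial link $e=(x,y)$. Writing the Dirac equation as a recursion for $(\psi_t,e^\mu U_0(t)\psi_{t+1})$ gives the propagator matrix formula of Gibbs \cite{Gibbs2},
\begin{equation}\label{gibbs}
P=e^{-\mu N_tNN_fV}\det\left[1+e^{\mu N_t}\prod_{t=1}^{N_t}\begin{pmatrix}h_t&1\\1&0\end{pmatrix}U_0(t)\right].
\end{equation}
It holds for arbitrary matrices $h_t$, and hence also after some sites of $\Lambda$ have been deleted from $D$.

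Let $\cal F$ be the Fock space of fermions $a_x$, $b_x$ belonging to the two blocks in (\ref{gibbs}). They carry color and flavor indices, which are summed over in bilinears. The quark number is
\[
Q_x=a_x^\dagger a_x+b_x^\dagger b_x-NN_f,\qquad Q_B=\sum_{x\in B}Q_x,\qquad Q=Q_\Lambda .
\]
If $\Gamma$ denotes second quantization, then $\det(1+A)=\Tr\Gamma(A)$. Let $w_s$ be the product of $k$ over the spatial plaquettes of one slice, and define
\begin{equation}\label{W}
W=w_s\,\Gamma\begin{pmatrix}h&1\\1&0\end{pmatrix}=w_s\,\exp(a^\dagger h\,b)\prod_x\sigma_x ,
\end{equation}
where the unitary $\sigma_x$ exchanges $a_x$ and $b_x$. The operator $W$ is Hermitean and invertible. All terms of $a^\dagger hb$ commute with each other.

The Hilbert space consists of the square integrable $\cal F$-valued functions of the spatial links. Let $K_e$ be convolution with $k$ on the link $e$, and $K=\prod_eK_e$. Expanding $k$ in powers of $\Tr U+\Tr U^\dagger$ shows that $0\le K_e\le1$, and that $K_e$ is injective for $\beta>0$. Integration over the temporal links at a site projects on the vectors that are gauge invariant at that site. Therefore
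\begin{equation}\label{T}
Z=\Tr T^{N_t},\qquad T=e^{\mu Q}K^{1/2}WK^{1/2},
\end{equation}
where the trace is over gauge invariant vectors. The operator $T$ is Hermitean and commutes with $Q$. Since $N_t$ is even, $Z$ is positive and $p$ is convex in $\mu$. We write $\lambda$ for the norm of $T$ on gauge invariant vectors, and $\lambda_\pq=Z_\pq^{1/N_t}$.

\subsection{Local changes of the measure}

The first lemma says that a purely imaginary change of the measure costs only second order.

\begin{lemma}\label{surgery}
There is a constant $C_0$ such that the following holds. Let $\cB_1,\cB_2,\dots$ be sets of space-time links such that no plaquette contains links of two of them, and fix all other links. For a measure $\nu$ on $G^{\cB_j}$, let $\|\nu\|_*$ be $e^{C_0|\cB_j|}$ times its total variation. Let $d\nu_j=c_j\,dU+i\,d\alpha_j+d\rho_j$, with $c_j\in\{0,1\}$ and $\alpha_j$ real. Then
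\begin{equation}
\Big|\int Pw\prod_jd\nu_j\Big|\le\prod_j\Big[\big(c_j+\|\alpha_j\|_*^2\big)^{1/2}+\|\rho_j\|_*\Big]\int|P|\,w\prod_jdU_{\cB_j}.
\end{equation}
\end{lemma}

\begin{proof}
As a function of one link, $P$ is a polynomial of degree at most $2NN_f$ in the real and imaginary parts of the entries. These polynomials form a finite-dimensional subspace of $L^2(G)$ with a real, bounded reproducing kernel $\Phi$. Hence $d\nu$ can be replaced by $g_\nu\,dU$ without changing the integral, where
\[
g_\nu(U)=\int\frac{w(U')}{w(U)}\prod_{e\in\cB_j}\Phi(U_e,U_e')\,d\nu(U')
\]
and $U'=U$ outside $\cB_j$. The function $g_\nu$ does not depend on the links in the other sets $\cB_l$. It is real if $\nu$ is real, and $|g_\nu|\le\|\nu\|_*$ for a suitable $C_0$. Now bound $|c_j+ig_{\alpha_j}+g_{\rho_j}|$ pointwise.
\end{proof}

\subsection{Frozen sites}

For $S\subset\Lambda$, let $E(S)$ be the set of spatial links with both ends in $S$. Write $K=K_SK^S$ with $K_S=\prod_{e\in E(S)}K_e$. Define
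\[
T_S=e^{\mu Q}(K^S)^{1/2}W(K^S)^{1/2}
\]
on the vectors that are gauge invariant at all sites outside $S$. This operator does not change the links in $E(S)$. It is therefore a direct integral of compact Hermitean operators $T_{S,u}$ over their values $u$. We say that $S$ is frozen, and put
\[
\lambda(S)=\|T_S\|=\max_u\|T_{S,u}\|.
\]
The trace $\Tr T_{S,u}^{N_t}$ is the integral of $Pw$ with three changes. The links in $E(S)$ equal $u$ at all times, the temporal links over $S$ equal $1$, and the factors $k(1)\ge1$ of the temporal plaquettes over $E(S)$ are omitted.

\begin{lemma}\label{freeze}
There is a constant $C_1>0$ such that for all $S$,
\begin{equation}\label{fr1}
\lambda\le\lambda(S)\le e^{C_1|S|}\lambda_\pq ,
\end{equation}
\begin{equation}\label{fr2}
Z\le k(1)^{|E(S)|}\int du\,\Tr T_{S,u}^{N_t}.
\end{equation}
\end{lemma}

\begin{proof}
The operator $T$ is the restriction of $K_S^{1/2}T_SK_S^{1/2}$ to an invariant subspace, so $\lambda\le\lambda(S)$. Lemma \ref{surgery} with a point mass gives $\Tr T_{S,u}^{N_t}\le e^{C_1|S|N_t}Z_\pq$, which completes (\ref{fr1}).

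Let $\psi$ be a normalized eigenvector of $K_S^{1/2}T_SK_S^{1/2}$ with eigenvalue $t$, and let $\phi=K_S^{1/2}\psi$. Since $\|\phi\|\le1$, Jensen's inequality gives $t^{N_t}\le\langle\phi,T_S^{N_t}\phi\rangle$. Summing over an eigenbasis gives $Z\le\Tr K_S^{1/2}T_S^{N_t}K_S^{1/2}$, which is the right-hand side of (\ref{fr2}).
\end{proof}

\section{The Gibbs model inside the lattice}

In the Gibbs model the determinant is a constant plus $e^{N_t(\mu+i\phi)}+e^{-N_t(\mu+i\phi)}$. The last two terms come from a quark that occupies every site of the time line. By the exclusion principle, such a line has no room for other quarks, so it decouples in any dimension.

To make this precise, fix $x\in\Lambda$ and set every temporal link over $x$ equal to
\begin{equation}\label{diag}
{\rm diag}\big(e^{i(N-1)\phi},e^{-i\phi},\dots,e^{-i\phi}\big).
\end{equation}
All other links are arbitrary. Let $P_x$ be $P$ with the rows and columns of this time line deleted, and put
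\[
\kappa=2(N-1)N_fN_t,\qquad \zeta=(N-2)N_fN_t\,\mu .
\]

\begin{lemma}\label{line}
$\displaystyle\ i\int_0^{2\pi}\frac{d\phi}{2\pi}\,\sin(\kappa\phi)\,P=\sinh\zeta\;P_x$.
\end{lemma}

\begin{proof}
Only the rows on the line depend on $\phi$. In a row of color 1 the highest frequency is $N-1$, and only the forward hop has it. In a row of any other color the highest frequency is $1$, and only the backward hop has it. So the frequency $\kappa$ arises only when these hops are chosen in all rows of the line, for all flavors. They use up all columns of the line and leave the minor $P_x$.

For each color, the sign of the cycle of length $N_t$ cancels the sign from antiperiodicity. The remaining signs occur an even number of times. The coefficient of $e^{i\kappa\phi}$ is therefore
\[
\big(e^{\mu N_t}e^{-(N-1)\mu N_t}\big)^{N_f}P_x=e^{-\zeta}P_x .
\]
Reversing all hops shows that the coefficient of $e^{-i\kappa\phi}$ is $e^\zeta P_x$.
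\end{proof}

The proof also applies when other lines have already been deleted. For $N=2$ we have $\zeta=0$, as expected for a real determinant.

\section{The average phase at nonzero temperature}

Choose a set $I$ of $\lfloor L/4\rfloor^d\ge V/6^d$ sites at mutual distance at least 4. For $x\in I$, let $S_x$ consist of $x$ and its $2d$ nearest neighbors. Let $\cB_x$ contain the links of $E(S_x)$ and the temporal links over $S_x$, at all times. No plaquette meets two of these sets.

We define a real measure $\alpha_x$ on $G^{\cB_x}$ as follows. The links of $E(S_x)$ take a time-independent, Haar distributed value. The temporal links over the neighbors of $x$ equal $1$. The temporal links over $x$ are given by (\ref{diag}), with weight $\sin(\kappa\phi)\,d\phi/2\pi$. Finally, we divide by the factors $k$ of the temporal plaquettes over $E(S_x)$. These are the only factors of $w$ that depend on $\phi$, and all their links belong to $\cB_x$. We have $\|\alpha_x\|_*\le c_*:=e^{CN_t}$.

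Apply Lemma \ref{surgery} with $d\nu_x=dU+i\epsilon\,d\alpha_x$ and real $\epsilon$. Integrate over the remaining links, expand the product and use Lemma \ref{line}. This gives
\begin{equation}\label{gas}
\Big|\sum_{J\subset I}(\epsilon\sinh\zeta)^{|J|}Z_J\Big|\le(1+c_*^2\epsilon^2)^{|I|/2}Z_\pq,\qquad Z_J=\int du\,\Tr (T'_{S,u})^{N_t}.
\end{equation}
Here $S=\bigcup_{x\in J}S_x$, and $T'_{S,u}$ is the frozen transfer matrix with the fermions at the sites of $J$ removed.

The $Z_J$ are positive, and we now compare them with $Z$. Let $h_J$ be the part of $h$ whose row or column belongs to a site in $J$. It depends only on frozen links, so it commutes with $K^S$. By (\ref{W}),
\[
T_{S,u}=\Big[\exp(a^\dagger h_Jb)\prod_{x\in J}\sigma_xe^{\mu Q_x}\Big]\,(T'_{S,u}\otimes1).
\]
The bracket acts only on fermions in $S$ and has norm at most $e^{C(1+|\mu|)|J|}$. The identity acts on a space of dimension $4^{NN_f|J|}$. For a Hermitean operator, the trace of the $N_t$-th power is the sum of the $N_t$-th powers of the singular values. Hence
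\[
\Tr T_{S,u}^{N_t}\le e^{C(1+|\mu|)N_t|J|}\Tr(T'_{S,u})^{N_t}.
\]
Together with (\ref{fr2}) this gives
\begin{equation}
Z_J\ge\gamma^{|J|}Z,\qquad\gamma=e^{-C(1+|\mu|)N_t}.
\end{equation}
We take $C$ so large that $y:=(\gamma\sinh\zeta/c_*)^2\le1$ for all $\mu$.

With $\epsilon=\gamma\sinh\zeta/c_*^2$, the left side of (\ref{gas}) is at least $(1+y)^{|I|}Z$, and the right side is $(1+y)^{|I|/2}Z_\pq$. Therefore
\[
Z/Z_\pq\le(1+y)^{-|I|/2}\le e^{-y|I|/4}.
\]
For $N\ge3$ we have $\sinh^2\zeta\ge\mu^2$, and (\ref{thm1}) follows after enlarging $C$. This proves Theorem 1.

\section{The average phase at zero temperature}

From now on $\beta>0$, and constants may depend on $\mu$, locally uniformly. Consider a sequence of lattices with $L,N_t\to\infty$ and $n_B\to n$, and suppose that
\begin{equation}\label{H}
\frac1{VN_t}\log\frac{Z_\pq}Z\longrightarrow0 .
\end{equation}
We will show that $2n\in\mathbb Z$, unless $\mu$ lies in a countable set that does not depend on the sequence. Applied to subsequences, this is Theorem 2.

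The constant function with values in the empty Fock state gives $\lambda\ge e^{-CV}$. Also $\Tr T^2\le e^{CV}$. Hence
\begin{equation}\label{Zl}
\lambda^{N_t}\le Z\le e^{CV}\lambda^{N_t},
\end{equation}
and (\ref{H}) says that $\lambda_\pq/\lambda=e^{o(V)}$.

\subsection{A reference state}

We need a ground state whose energy cannot be lowered much by local changes of the theory. Choose $S_0$ to maximize $e^{-2C_1|S|}\lambda(S)$. Comparison with $S=\emptyset$ and (\ref{fr1}) give $e^{C_1|S_0|}\le\lambda_\pq/\lambda$. Thus
\begin{equation}\label{stable}
|S_0|=o(V),\qquad \lambda(S_0\cup S)\le e^{2C_1|S|}\lambda(S_0)\quad\text{for all }S .
\end{equation}
Fix the links of $E(S_0)$ at a value $u_0$ for which $\|T_{S_0,u_0}\|=\lambda(S_0)$. Let $\Omega$ be a normalized eigenvector with eigenvalue $\lambda_0=\pm\lambda(S_0)$. When working with $\Omega$ we omit these links from $K$ and write
\[
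\hat W=e^{\mu Q}W/\lambda_0,\qquad\hat T=K^{1/2}\hat WK^{1/2},\qquad\hat T\Omega=\Omega .
\]
For a cube $\Delta$ away from $S_0$, put
\begin{equation}\label{r}
r_\Delta=(K^\Delta)^{1/2}\hat W(K^\Delta)^{1/2},\qquad\text{so that}\qquad\hat T=K_\Delta^{1/2}r_\Delta K_\Delta^{1/2}.
\end{equation}
It acts on the vectors that are gauge invariant outside $S_0\cup\Delta$. By (\ref{stable}),
\begin{equation}\label{rbound}
\|r_\Delta\|\le e^{2C_1|\Delta|}
\end{equation}
for all lattices in the sequence.

Let $\cA_\Delta$ be the algebra of bounded operators that act on the links of $E(\Delta)$ and the fermions in $\Delta$ and commute with $Q_\Delta$. These operators preserve gauge invariance outside $\Delta$, and the algebras of disjoint cubes commute. Let $\Delta^+$ be $\Delta$ enlarged by one layer. We use two elementary facts.

\begin{itemize}
\item[(a)] Conjugation by $\hat W^{\pm1}$ maps $\cA_\Delta$ into $\cA_{\Delta^+}$. This map does not depend on the lattice size, and it commutes with translations by vectors with even components. Indeed, the factors of (\ref{W}) that do not touch $\Delta$ cancel.
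\item[(b)] If $F_1\in\cA_\Delta$ is compact and $F_0\in\cA_\Delta$ is injective, then $F_1$ is a norm limit of operators $YF_0$ with $Y\in\cA_\Delta$. Take $Y=F_1(F_0^\dagger F_0+s)^{-1}F_0^\dagger$ and let $s\downarrow0$.
\end{itemize}

Since $|S_0|=o(V)$, we can let a radius $R$ tend to infinity so slowly that a fraction $1-o(1)$ of the vectors $v$ with even components lie at distance at least $R$ from $S_0$. We call these vectors good. Let $O$ be a polynomial in $r_\Delta$ and fixed elements of $\cA_\Delta$, and let $O_v$ be the same expression for the cube $\Delta+v$. Define
\begin{equation}
\omega(O)=\lim\ \mathop{\rm average}_{v\ {\rm good}}\ \langle\Omega,O_v\Omega\rangle .
\end{equation}
The limit is taken along a fixed free ultrafilter on the sequence of lattices. It exists because of (\ref{rbound}).

\subsection{Quark number density}

Let $B=\{1,\dots,\ell\}^d$ with $\ell$ even. In this subsection constants do not depend on $\ell$. Consider the transfer matrix built only from the sites, links and plaquettes of $B$, with the sites on the faces of $B$ frozen. Let $\lambda_B(\mu)$ be its norm, maximized over the frozen links, and let $q_\ell=|B|^{-1}\log\lambda_B$.

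Because quark number is conserved, $q_\ell$ is a maximum of affine functions of $\mu$. Moreover $|q_\ell|\le C$. Hence $q=\limsup_\ell q_\ell$ is finite and convex. We define ${\cal E}$ as the countable set where $q$ is not differentiable.

\begin{lemma}\label{density}
If (\ref{H}) holds and $\mu\notin{\cal E}$, then
\[
\lim_{\ell\to\infty}\omega\Big(\exp\frac{2\pi i\,Q_B}{N|B|}\Big)=e^{2\pi in}.
\]
\end{lemma}

\begin{proof}
Suppose $\Lambda$ is divided into pieces. Call a site a border site if it is at distance one from another piece, and let $S$ contain all border sites. Every link or plaquette that meets two pieces then involves only frozen links. The corresponding factors of $W$ form an operator $W_{\rm cut}$ that commutes with $K^S$, and
\begin{equation}\label{cut}
T_{S,u}=W_{\rm cut}\bigotimes_{\rm pieces}T_{\rm piece}.
\end{equation}
Both $\log\|W_{\rm cut}\|$ and $\log\|W_{\rm cut}^{-1}\|$ are at most $C$ times the number of border sites.

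First take $\lfloor L/\ell\rfloor^d$ even translates of $B$ as pieces, together with a remainder that is frozen completely. Then both $|S|$ and $|\log\lambda(S)-Vq_\ell|$ are at most $CV(1/\ell+\ell/L)$. From (\ref{fr1}), (\ref{Zl}) and (\ref{H}) we obtain
\[
\limsup p(\mu')\le q_\ell(\mu')+C/\ell\quad\text{for }|\mu'-\mu|\le1,\qquad q_\ell(\mu)\le\liminf p(\mu)+C/\ell .
\]
So $p(\mu)$ and $q_\ell(\mu)$ both converge to $q(\mu)$. Convexity gives $p(\mu+s)\ge p(\mu)+sNn_B$, and therefore $q(\mu+s)\ge q(\mu)+sNn$ for $|s|\le1$. Since $\mu\notin{\cal E}$, it follows that $q'(\mu)=Nn$.

Next take two pieces, a good translate of $B$ (still denoted by $B$) and its complement. Let $S$ be the union of $S_0$ and the border sites. Let $\lambda_{\rm out}$ be the maximal norm of the factor for the complement in (\ref{cut}). Conjugation by $e^{sQ_B}$ with $|s|\le1$ preserves the form of the bound on $W_{\rm cut}$. Using $\Omega=\hat T\Omega$, we find
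\[
\|e^{sQ_B}\Omega\|\le\frac{\|e^{sQ_B}T_S\|}{\lambda(S_0)}\le e^{C\ell^{d-1}}\,\frac{\lambda_B(\mu+s)\lambda_{\rm out}}{\lambda(S_0)} .
\]
On the other hand, (\ref{cut}) and (\ref{stable}) give $\lambda_B(\mu)\lambda_{\rm out}\le e^{C\ell^{d-1}}\lambda(S_0)$. Hence
\[
|B|^{-1}\log\|e^{sQ_B}\Omega\|\le q_\ell(\mu+s)-q_\ell(\mu)+C/\ell .
\]
For $\xi>0$ and $0<s\le1$, Markov's inequality bounds the probability in $\Omega$ of the event $\pm(Q_B/|B|-Nn)\ge\xi$ by
\[
\exp\Big(2|B|\big[q_\ell(\mu\pm s)-q_\ell(\mu)\mp sNn-s\xi+C/\ell\big]\Big).
\]
For small $s$, the upper limit of the bracket as $\ell\to\infty$ is negative. Thus $Q_B/|B|\to Nn$ in probability, uniformly over the good translates.
\end{proof}

\subsection{Gauge field correlators are real}

Let $z=e^{2\pi i/N}$, and let $\Sigma_e$ be the unitary operator that replaces the argument $U_e$ of a wave function by $zU_e$. Let ${\cal G}_\Delta$ be the real algebra generated by $K_\Delta^{1/2}$, by the $\Sigma_e$ with $e\in E(\Delta)$, and by the real continuous functions of these links. It is closed under taking adjoints.

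The character coefficients of $k$ decay faster than any power, and they agree for conjugate representations. So $K_e^{1/2}$ is convolution with a smooth real function. Every element of ${\cal G}_\Delta$ therefore has a kernel $G(U,dU')$ that is a real measure of uniformly bounded total variation.

\begin{lemma}\label{real}
If (\ref{H}) holds, then $\omega$ is real on the real algebra generated by $r_\Delta$ and ${\cal G}_\Delta$.
\end{lemma}

\begin{proof}
Inserting $\Omega=\hat T\Omega$ on both sides, we see that it suffices to consider
\[
O=K^{1/2}\,\hat W\,(G_\tau K^\Delta)\,\hat W\cdots\hat W\,(G_1K^\Delta)\,\hat W\,K^{1/2},\qquad G_j\in{\cal G}_\Delta .
\]
This is $\hat T^{\tau+1}$ with the inner factors $K_\Delta$ replaced by the $G_j$. Constants in this proof may depend on $O$.

\medskip\noindent{\it Reduction to one time slice.}
Let $\Delta_j$ be $\Delta$ enlarged by $j$ layers, and remove $K$ inside the resulting cone:
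\[
M=(K^{\Delta_\tau})^{1/2}\,\hat W\,K^{\Delta_{\tau-1}}\,\hat W\cdots\hat W\,K^{\Delta_0}\,\hat W\,K^{1/2}.
\]
This is a product of contractions in $\cA_{\Delta_\tau}$ and $\tau+1$ factors $r_{\Delta_\tau}$. By (\ref{rbound}), $\|M\Omega\|\le C$.

By (a), the local factors in $O$ can be moved to the left. Explicitly, put $Y_0=1$ and
\[
Y_j=\hat W\,G_j\Big(\prod_{e\in E(\Delta_{j-1})\setminus E(\Delta)}K_e\Big)Y_{j-1}\,\hat W^{-1}\in\cA_{\Delta_j}.
\]
Then $O=F_1M$, where $F_1=K_{\Delta_\tau}^{1/2}Y_\tau$ is a compact element of $\cA_{\Delta_\tau}$. The same construction with all $G_j=K_\Delta$ gives $\hat T^{\tau+1}=F_0M$. The operator $F_0$ is injective because $\beta>0$. Neither $F_0$ nor $F_1$ depends on the lattice size.

Given $\xi\in(0,1)$, use (b) to choose $Y$ with $\|F_1-YF_0\|\le\xi$, and put $X=i(Y-Y^\dagger)$. Since $F_0M\Omega=\Omega$,
\begin{equation}\label{approx}
\big|\langle\Omega,X\Omega\rangle+2\,{\rm Im}\langle\Omega,O\Omega\rangle\big|\le C\xi .
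\end{equation}
For real $\epsilon$ with $|\epsilon|\le1$ and $|\epsilon|\,\|X\|\le1/2$, we have
\begin{equation}\label{dom}
\Xi:=F_0^\dagger F_0+i\epsilon\,(F_0^\dagger F_1-F_1^\dagger F_0)+2\|F_0\|\,\xi|\epsilon|\ \ge\ F_0^\dagger(1+\epsilon X)F_0\ \ge\ 0 .
\end{equation}

\medskip\noindent{\it A lower bound.}
Let $J$ be a set of good vectors such that the cubes $\Delta_\tau+v$ are at mutual distance at least 2. Define $M_J$ like $M$, with $K$ removed in all the corresponding cones. Then $\prod_{v\in J}F_{0,v}\,M_J=\hat T^{\tau+1}$. Replacing some of the $F_{0,v}$ by $F_{1,v}$ inserts the $G_j$ in those cubes. Let $\Pi$ project on the vectors that are gauge invariant outside $S_0$, and put
\[
A=\Pi\,\hat T\,M_J^\dagger\Big(\prod_{v\in J}\Xi_v\Big)M_J\,\hat T\,\Pi\ \ge0 .
\]
The inequalities (\ref{dom}) for disjoint cubes can be multiplied. The $X_v$ commute, so Jensen's inequality and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$ give
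\begin{equation}\label{lower}
\log\|A\|\ge\log\Big\langle\Omega,\prod_{v\in J}(1+\epsilon X_v)\Omega\Big\rangle\ge\epsilon\sum_{v\in J}\langle\Omega,X_v\Omega\rangle-\epsilon^2\|X\|^2|J| .
\end{equation}
In particular $\|A\|\ge e^{-CV}$.

The operator $A$ spans $2\tau+4$ time slices. Write $N_t=(2\tau+4)l+t_0$ with $0\le t_0<2\tau+4$, so that $t_0$ is even. Since $A\le e^{CV}\hat T^2$, a normalized top eigenvector $\psi$ of $A$ satisfies $\langle\psi,\hat T^2\psi\rangle\ge e^{-CV}$. By Jensen's inequality, $\langle\psi,\hat T^{t_0}\psi\rangle\ge e^{-CV}$ as well. Thus
\begin{equation}\label{trlow}
\Tr A^l\hat T^{t_0}\ge e^{-CV}\|A\|^l .
\end{equation}

\medskip\noindent{\it An upper bound.}
By (\ref{gibbs}), $\lambda_0^{N_t}\Tr A^l\hat T^{t_0}$ is an integral of $Pw$ in which $S_0$ is frozen. The temporal links are integrated where the projectors $\Pi$ stand, and they equal $1$ elsewhere.

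For each factor $A$ and each $v\in J$, the measure is changed on the links of $E(\Delta_\tau+v)$ in the $2\tau+2$ inner slices. No plaquette meets two of these sets, or one of them and the frozen links. On each set the three terms of $\Xi$ give a measure
\[
dU+i\epsilon\,d\alpha+2\|F_0\|\,\xi|\epsilon|\,d\rho .
\]
Here $\alpha$ is the difference of two measures. In one, the kernels of $K_\Delta$ in the first half of the slices are replaced by those of the $G_j$. In the other, the kernels in the second half are replaced by those of the $G_j^\dagger$. In $\rho$, the kernels of $K_e$ inside the double cone are replaced by delta functions, which form open chains in time. In each case we divide by the factors $k$ that have been replaced.

Since $k$ is bounded below, $\alpha$ and $\rho$ are real measures of finite total variation. They do not depend on $\xi$, $\epsilon$ or the lattice size. Apply Lemma \ref{surgery} to these sets and to the frozen links. The remaining integral of $|P|w$ is $Z_\pq$ in a partial temporal gauge. Therefore
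\begin{equation}\label{trup}
\Tr A^l\hat T^{t_0}\le\big(1+C\epsilon^2+C\xi|\epsilon|\big)^{l|J|}\,e^{C|S_0|N_t}\,(\lambda_\pq/\lambda)^{N_t},
\end{equation}
with $C$ independent of $\xi$ and $\epsilon$.

\medskip\noindent{\it Comparison.}
Combine (\ref{lower}), (\ref{trlow}) and (\ref{trup}). Since $l\to\infty$, $|S_0|=o(V)$ and $\lambda_\pq/\lambda=e^{o(V)}$,
\[
\epsilon\sum_{v\in J}\langle\Omega,X_v\Omega\rangle\le|J|\big[C\xi|\epsilon|+(C+\|X\|^2)\epsilon^2\big]+o(V).
\]
The good vectors can be divided into a bounded number of sets $J$ of this kind. Sum over these sets and pass to the limit. Then let $\epsilon\to0$ from both sides. The result is $|\omega(X)|\le C\xi$. By (\ref{approx}), $|{\rm Im}\,\omega(O)|\le C\xi$, and $\xi$ was arbitrary.
\end{proof}

\subsection{Quark number as a gauge field observable}

\begin{lemma}\label{center}
If (\ref{H}) holds and $N\ge3$, then $\omega\big(\exp(2\pi iQ_B/N|B|)\big)$ is real for every $\ell$.
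\end{lemma}

\begin{proof}
Let $\Delta=B^{++}$ and $r=r_\Delta$. The functional $\omega$ is a state on the $*$-algebra generated by $r$ and $\cA_\Delta$. In its GNS representation all these operators are bounded, by (\ref{rbound}). They satisfy every algebraic identity that holds on the finite lattices. We keep the same symbols for them and denote the cyclic vector by $\Omega_\infty$. Let $\cal K$ be the closure of the range of $r$.

\medskip\noindent{\it The vector $\Omega_\infty$ lies in $\cal K$.}
On a finite lattice,
\[
\Omega=\hat T\Omega=(K^\Delta)^{1/2}\hat W\,F\,(K^{\Delta^+})^{1/2}\Omega,\qquad F=\hat W^{-1}K_\Delta^{1/2}\hat W\,K_{\Delta^+}^{1/2}.
\]
By (a), $F$ is a fixed compact element of $\cA_{\Delta^+}$. By the adjoint of (b), for every $\xi>0$ there is $Y\in\cA_{\Delta^+}$ with $\|F-K_{\Delta^+}^{1/2}Y\|\le\xi$. Using (\ref{rbound}) for $\Delta^+$, we get
\[
\|\Omega-rK_\Delta^{1/2}Y\Omega\|\le C\xi .
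\]
So the spectral measure of $r$ in $\Omega$ gives the interval $(-s,s)$ a mass of at most $(C\xi+s\|Y\|)^2$. These measures are supported in a fixed compact interval, and the bound passes to their limit. Letting $s\to0$ and then $\xi\to0$ shows that the spectral measure of $r$ in $\Omega_\infty$ has no atom at zero.

For $Y\in\cA_{B^+}$ we have $Yr=r\,\hat W^{-1}Y\hat W$, with $\hat W^{-1}Y\hat W\in\cA_\Delta$. Thus $\cal K$ is invariant under $\cA_{B^+}$ and $r$, and we restrict these operators to $\cal K$. There $r$ is injective, so
\begin{equation}\label{strong}
f_j(r):=1-\big(1-r^2/\|r\|^2\big)^j\longrightarrow1\quad\text{strongly}.
\end{equation}
Let $\cal R$ be the weak closure of the real algebra generated by $r$, the $\Sigma_e$ with $e\in E(B^+)$, and the real continuous functions of these links. It is a real $*$-algebra. By Lemma \ref{real}, all its elements have real expectation values in $\Omega_\infty$.

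\medskip\noindent{\it The algebra $\cal R$ contains $i(Q_x-Q_y)$ for $x,y\in B$.}
For $e=(x,y)\in E(B)$, let $H_1=a_x^\dagger h_{xy}b_y$ and $H_2=a_y^\dagger h_{yx}b_x$. By (\ref{W}) and (\ref{r}),
\[
\Sigma_e\,r\,\Sigma_e^{-1}=g\,Y_e\,r,\qquad Y_e=\exp\big[(z-1)H_1+(\bar z-1)H_2\big].
\]
Here $g>0$ is the ratio of the shifted and unshifted plaquette weights, a continuous function of the links in $E(B^+)$. Hence $Y_er\in\cal R$. Since $f_j$ is a real polynomial without constant term, $Y_ef_j(r)\in\cal R$. By (\ref{strong}), $Y_e\in\cal R$.

The exponent of $Y_e$ is nilpotent, so it is a real polynomial in $Y_e$ and also lies in $\cal R$. The same holds with $z$ and $\bar z$ exchanged, using $\Sigma_e^{-1}$. For $N\ge3$ the number $z$ is not real. Taking the sum and the difference, we find that $H_1+H_2$ and $i(H_1-H_2)$ lie in $\cal R$.

The operators $H_1$ and $H_2$ involve different fermion modes, and $h_{xy}$ is unitary. Therefore $\cal R$ contains
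\begin{align*}
\big[i(H_1-H_2),(H_1+H_2)^\dagger\big]&=i(a_x^\dagger a_x-b_y^\dagger b_y)-i(a_y^\dagger a_y-b_x^\dagger b_x)\\
&=i(Q_x-Q_y).
\end{align*}
Summing along paths extends this to all $x,y\in B$.

\medskip\noindent{\it Gauss's law.}
Fix $x\in B$ and write
\[
\exp\frac{2\pi i\,Q_B}{N|B|}=\exp\Big[\frac{2\pi}{N|B|}\sum_{y\in B}i(Q_y-Q_x)\Big]\;e^{2\pi iQ_x/N}.
\]
The first factor lies in $\cal R$. The gauge transformation by $z$ at $x$ is $e^{2\pi iQ_x/N}$ times a product of operators $\Sigma_e^{\pm1}$ on the links at $x$, and it leaves $\Omega_\infty$ invariant. On $\Omega_\infty$ the second factor therefore acts as an element of $\cal R$. Hence the expectation value is real.
\end{proof}

Lemmas \ref{density} and \ref{center} show that (\ref{H}) and $\mu\notin\cal E$ force $e^{2\pi in}$ to be real. This proves Theorem 2.

\section{Consequences}

The symmetry $P(-\mu)=\overline{P(\mu)}$ shows that $p$ is even. It also shows that, for two staggered fields of equal mass, $Z_\pq$ is the partition function at nonzero isospin chemical potential. Under their respective assumptions, Theorems 1 and 2 thus make the inequality of \cite{Cohen} strict. At low density they also give a criterion that refers to the phase-quenched theory alone.

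\begin{corollary}
Let $N\ge3$, $\beta>0$ and $\mu\notin\cal E$. Take a sequence of lattices with $L,N_t\to\infty$ and $n_B\to n$, where $|n|<1/2$. Then $Z/Z_\pq=e^{o(VN_t)}$ if and only if $Z_\pq(\mu)/Z(0)=e^{o(VN_t)}$.
\end{corollary}

\begin{proof}
Since $p$ is even and convex, $0\le p(\mu)-p(0)\le\mu Nn_B$. In particular $Z(0)\le Z(\mu)\le Z_\pq(\mu)$, so the second condition implies the first. Conversely, the first condition forces $n=0$ by Theorem 2. Then $p(\mu)-p(0)\to0$, and the second condition follows.
\end{proof}

In this range the sign problem is subexponential exactly when the phase-quenched theory still has the pressure of the vacuum. On physical grounds this is expected to end with the condensation of pions at $\mu=m_\pi/2$ \cite{Steph,SV}.

One might hope to avoid the cancellations by using $Z=\int{\rm Re}P\,w\,dU$. However, both theorems remain true with $Z_\pq$ replaced by $Z_{\rm abs}=\int|{\rm Re}P|\,w\,dU$, with an extra factor 2 on the right of (\ref{thm1}). Indeed, Lemma \ref{surgery} holds for ${\rm Re}P$, and hence Lemma \ref{freeze} holds for $Z_{\rm abs}$. Complex conjugation of our measures amounts to $\epsilon\to-\epsilon$, so replacing $P$ by ${\rm Re}P$ averages the integrals for $\epsilon$ and $-\epsilon$. In (\ref{gas}) this keeps the terms with even $|J|$, whose sum is at least $\frac12(1+y)^{|I|}Z$. In (\ref{trup}) the traces for both signs of $\epsilon$ are nonnegative, so again only a factor 2 is lost.

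Now let $\varrho$ be any positive probability density on gauge fields. The estimator ${\rm Re}P\,w/\varrho$ has mean $Z$. By the Cauchy--Schwarz inequality its second moment is at least $Z_{\rm abs}^2$. An average of independent samples therefore needs at least $(Z_{\rm abs}/Z)^2-1$ of them to reach a relative root mean square error of one. In the situations covered by the two theorems, this number grows exponentially with the volume for every choice of $\varrho$.

\section{Conclusions}

The exponential cancellation seen in the matrix model of \cite{HJV} also occurs in $SU(N)$ lattice gauge theory with $N\ge3$, the Wilson action and unrooted staggered quarks. At fixed nonzero temperature it occurs for every real $\mu\ne0$. At zero temperature and $\beta>0$ it is forced by a limiting baryon number per site that is not a multiple of $1/2$, apart from countably many values of $\mu$. Neither proof uses an expansion in the coupling or in the quark mass.

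Several questions remain open. Our rates depend on $\beta$ and do not control the continuum limit. Theorem 2 takes the density as an input, and we have not determined the couplings and masses for which it takes the required values. Nor have we shown that the phase-quenched theory leaves the vacuum strictly before the onset of baryons. The bounds concern the integral over real gauge fields, and they do not exclude a solution by contour deformation or by dual variables. Finally, we have not addressed the divergence of the valence quark resolvent that accompanies the cancellation in \cite{HJV}.

\begin{thebibliography}{99}
\bibitem{AS} G.~Aarts and D.~Sexty, {\it Lattice field theories with a sign problem}, arXiv:2604.24290.
\bibitem{HJV} M.A.~Halasz, A.D.~Jackson and J.J.M.~Verbaarschot, {\it Fermion determinants in matrix models of QCD at nonzero chemical potential}, hep-lat/9703006.
\bibitem{Gibbs1} P.E.~Gibbs, Glasgow preprint 86-0389 (1986).
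\bibitem{Steph} M.A.~Stephanov, Phys. Rev. Lett. {\bf 76} (1996) 4472.
\bibitem{SV} K.~Splittorff and J.J.M.~Verbaarschot, Phys. Rev. Lett. {\bf 98} (2007) 031601.
\bibitem{HS} J.~Han and M.A.~Stephanov, Phys. Rev. D {\bf 78} (2008) 054507.
\bibitem{RV} L.~Ravagli and J.J.M.~Verbaarschot, {\it QCD in one dimension at nonzero chemical potential}, arXiv:0704.1111.
\bibitem{Cohen} T.D.~Cohen, {\it QCD inequalities for the nucleon mass and the free energy of baryonic matter}, hep-ph/0304024.
\bibitem{FR} Y.~Fujimoto and S.~Reddy, {\it Bounds on the equation of state from QCD inequalities and lattice QCD}, arXiv:2310.09427.
\bibitem{MG} G.D.~Moore and T.~Gorda, {\it Bounding the QCD equation of state with the lattice}, arXiv:2309.15149.
\bibitem{TW} M.~Troyer and U.-J.~Wiese, Phys. Rev. Lett. {\bf 94} (2005) 170201.
\bibitem{HK} P.~Hasenfratz and F.~Karsch, Phys. Lett. B {\bf 125} (1983) 308.
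\bibitem{LSM} E.~Lieb, T.~Schultz and D.~Mattis, Ann. Phys. {\bf 16} (1961) 407; M.~Oshikawa, Phys. Rev. Lett. {\bf 84} (2000) 1535.
\bibitem{GSR} O.~Golan, A.~Smith and Z.~Ringel, Phys. Rev. Research {\bf 2} (2020) 043032.
\bibitem{Luscher} M.~L\"uscher, Commun. Math. Phys. {\bf 54} (1977) 283.
\bibitem{STW} H.S.~Sharatchandra, H.J.~Thun and P.~Weisz, Nucl. Phys. B {\bf 192} (1981) 205.
\bibitem{Gibbs2} P.E.~Gibbs, Phys. Lett. B {\bf 172} (1986) 53.
\end{thebibliography}

\end{document}
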